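# A short convergence proof for the regularized HSS iteration on stabilized saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Bai's theorem that the regularized Hermitian and skew-Hermitian splitting (RHSS) iteration converges unconditionally for stabilized saddle-point problems. The hypotheses are the original ones: the (1,1)-block is Hermitian positive definite, and the (2,2)-block is Hermitian positive semidefinite and has no nonzero null vector in common with the (1,2)-block. The idea is that, after its two block rows are rescaled, the eigenvalue equation of the iteration is again a saddle-point system with the same off-diagonal blocks. The usual uniqueness argument for such systems then gives convergence, with no norm estimates and no separate analysis of the unit circle. For a fixed positive semidefinite regularization matrix and a fixed non-negative normalization parameter, we also give a short derivation of the limiting spectrum of the preconditioned matrix as the iteration parameter tends to zero, and we correct a formula in the original statement of that result.

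*Keywords:* stabilized saddle-point problem; regularized HSS iteration; unconditional convergence; matrix pencil; eigenvalue clustering.

## 1. Introduction

We study the block linear system

$$
Ax\equiv\begin{pmatrix}B&E\\-E^*&C\end{pmatrix}\begin{pmatrix}y\\z\end{pmatrix}=b, \tag{1.1}
$$

with $B\in\mathbb C^{p\times p}$, $C\in\mathbb C^{q\times q}$ and $E\in\mathbb C^{p\times q}$, under the assumptions

$$
\begin{gathered}
B\text{ is Hermitian positive definite},\qquad C\text{ is Hermitian positive semidefinite},\\
\operatorname{null}(C)\cap\operatorname{null}(E)=\{0\}.
\end{gathered}\tag{1.2}
$$

There is a standard reason why $A$ is nonsingular; cf. Benzi & Golub (2004, Lemma 1.1). If $Ax=0$, the off-diagonal blocks cancel in $\operatorname{Re}(x^*Ax)$ and leave $y^*By+z^*Cz=0$. Thus $y=0$ and $Cz=0$, whence $Ez=0$ and $z=0$.

The Hermitian and skew-Hermitian splitting (HSS) iteration of Bai *et al.* (2003) was applied to saddle-point problems by Benzi & Golub (2004). Its regularized version, RHSS, is due to Bai & Benzi (2017) for $C=O$ and to Bai (2018) in general. The main result of the last paper, its Theorem 3.1, says that under (1.2) the RHSS iteration converges for all admissible parameters.

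Bai's proof has two stages, as does that of Benzi & Golub (2004). First, a scaling by a matrix square root and a similarity transformation turn the iteration matrix into a product of two factors. One of these is bounded by the lemma of Kellogg (1963), and the spectral radius is found to be at most 1. Second, eigenvalues of modulus 1 are excluded by deriving contradictory inequalities for a cross term. The RHSS iteration also belongs to the general class studied by Masoudi & Salkuyeh (2025). Their analysis likewise starts from scaled norm bounds, and their convergence statement for this particular splitting, their (3.11), assumes that $C$ is definite.

The closest argument to ours that we know concerns a different method. For the shift-splitting iteration $A=M-N$, Salkuyeh *et al.* (2015) take quadratic forms in the eigenvalue equation and show that $(1-\lambda)/(1+\lambda)$ has positive real part for each eigenvalue $\lambda$. This works because their $M+N$ is diagonal and positive definite. For RHSS, the matrix $M+N$ has the additional off-diagonal block $\alpha^{-1}BE$, and the cross terms no longer cancel.

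Our observation is that the cancellation is restored by dividing the first block row of $M-tN$ by a suitable function of $B$, and the second by a scalar. For $|t|\le1$, $t\ne-1$, the result is a matrix of the form (1.1), with the same $E$, to which the nonsingularity argument above applies. This single step replaces both stages of the earlier proof. It uses only the diagonalization of $B$ and one identity for complex numbers.

We also shorten the proof of the clustering result, Theorem 3.2 of Bai (2018), which extends the analyses of Simoncini & Benzi (2004) and Bai & Benzi (2017). A scaling of columns replaces the singular value decomposition and the blockwise inversions. One formula in the printed statement of that theorem has to be corrected; see Remark 3.3.

Section 2 recalls the iteration, Section 3 contains the two proofs, and Section 4 concludes.

## 2. The RHSS iteration method

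The method depends on an iteration parameter $\alpha>0$, a normalization parameter $\omega\ge0$ and a Hermitian positive semidefinite regularization matrix $Q\in\mathbb C^{q\times q}$. The last two enter only through the Hermitian positive definite matrix

$$
P=\alpha I+Q+\omega C .
$$

**The RHSS iteration method** (Bai, 2018). From any $x^{(0)}\in\mathbb C^{p+q}$, compute for $k=0,1,2,\dots$

$$
\begin{aligned}
\begin{pmatrix}\alpha I+B&O\\O&P\end{pmatrix}x^{(k+1/2)}&=\begin{pmatrix}\alpha I&-E\\E^*&P-C\end{pmatrix}x^{(k)}+b,\\[1mm]
\begin{pmatrix}\alpha I&E\\-E^*&P+C\end{pmatrix}x^{(k+1)}&=\begin{pmatrix}\alpha I-B&O\\O&P\end{pmatrix}x^{(k+1/2)}+b .
\end{aligned}
$$

Premultiplying the second equation by $\frac12\operatorname{diag}\big(\frac1\alpha(\alpha I+B),I\big)$ and substituting the first gives $Mx^{(k+1)}=Nx^{(k)}+b$, where

$$
\begin{aligned}
M&=\frac12\begin{pmatrix}\frac1\alpha(\alpha I+B)&O\\O&I\end{pmatrix}\begin{pmatrix}\alpha I&E\\-E^*&P+C\end{pmatrix},\\[1mm]
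N&=\frac12\begin{pmatrix}\frac1\alpha(\alpha I-B)&O\\O&I\end{pmatrix}\begin{pmatrix}\alpha I&-E\\E^*&P-C\end{pmatrix}.
\end{aligned}\tag{2.1}
$$

These are the matrices $M(\alpha,\omega)$ and $N(\alpha,\omega)$ of Bai (2018), and $A=M-N$. The matrix $M$ is the RHSS preconditioner. If $M$ and $A$ are nonsingular, the error is multiplied by $M^{-1}N$ at each step, so the method converges from every initial guess as soon as the spectral radius satisfies $\rho(M^{-1}N)<1$.

## 3. Convergence and preconditioning properties

For a complex number $\zeta\neq-1$ put

$$
\kappa(\zeta)=\frac{1-\zeta}{1+\zeta},\qquad\text{so that}\qquad \operatorname{Re}\kappa(\zeta)=\frac{1-|\zeta|^2}{|1+\zeta|^2}. \tag{3.1}
$$

For a square matrix $Z$ with $I+Z$ nonsingular, $\kappa(Z)$ means $(I+Z)^{-1}(I-Z)$.

We state the convergence theorem for an arbitrary positive definite $P$. It therefore covers both Theorem 3.1 of Bai (2018) and the relaxation to negative $\omega$ or indefinite $Q$ noted after its proof.

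**Theorem 3.1.** *Assume (1.2), let $\alpha>0$, and let $P$ be Hermitian positive definite, as it is whenever $\omega\ge0$ and $Q$ is Hermitian positive semidefinite. Then $M$ and $A$ are nonsingular and $\rho(M^{-1}N)<1$. Hence the RHSS iteration converges to the unique solution of (1.1) from every initial guess.*

*Proof.* It suffices to show that $M-tN$ is nonsingular for every complex $t$ with $|t|\le1$. Indeed, $t=0$ gives $M$, $t=1$ gives $A$, and $t=1/\lambda$ excludes every eigenvalue $\lambda$ of $M^{-1}N$ with $|\lambda|\ge1$.

Let $T=(\alpha I+B)^{-1}(\alpha I-B)$. Since $B$ is Hermitian positive definite, $T$ has an orthonormal basis of eigenvectors $u_1,\dots,u_p$ with eigenvalues $\tau_j\in(-1,1)$. In particular, $I\pm tT$ are nonsingular.

Suppose that $(M-tN)x=0$, with $x=(y^*,z^*)^*$. After the first block row is premultiplied by $\alpha(\alpha I+B)^{-1}$, the formulas (2.1) give

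$$
\alpha(I-tT)y+(I+tT)Ez=0,\qquad (1+t)(Cz-E^*y)+(1-t)Pz=0 .
$$

If $t=-1$, the second equation gives $z=0$ and then the first gives $y=0$. Otherwise, premultiply the first equation by $(I+tT)^{-1}$ and divide the second by $1+t$. This yields the saddle-point system

$$
\begin{pmatrix}\alpha\,\kappa(tT)&E\\-E^*&C+\kappa(t)P\end{pmatrix}\begin{pmatrix}y\\z\end{pmatrix}=0. \tag{3.2}
$$

Premultiply (3.2) by $x^*$ and take real parts. As $y^*Ez-z^*E^*y$ is purely imaginary, we obtain

$$
\alpha\sum_{j=1}^p\operatorname{Re}\kappa(t\tau_j)\,|u_j^*y|^2+z^*Cz+\operatorname{Re}\kappa(t)\;z^*Pz=0 .
$$

By (3.1), $\operatorname{Re}\kappa(t\tau_j)>0$ and $\operatorname{Re}\kappa(t)\ge0$, so every term is non-negative and must vanish. Thus $y=0$ and $z^*Cz=0$, that is, $Cz=0$. The first row of (3.2) now gives $Ez=0$, and $z=0$ follows from (1.2). $\square$

We turn to the spectrum of the preconditioned matrix for small $\alpha$. Below, blocks of size zero are to be omitted.

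**Theorem 3.2.** *Assume (1.2), and let $\omega\ge0$ and the Hermitian positive semidefinite matrix $Q$ be independent of $\alpha$. Let $r=\operatorname{rank}(E)$, let the columns of $V_o\in\mathbb C^{q\times(q-r)}$ be a basis of $\operatorname{null}(E)$, and put*

$$
C_o=V_o^*CV_o,\qquad R_o=V_o^*(Q+\omega C)V_o,\qquad \Phi=(C_o+R_o)^{-1}R_o .
$$

*As $\alpha\to0_+$, the eigenvalues of $M^{-1}A$, counted with algebraic multiplicity, tend to*

- *the point $2$, with multiplicity $p$;*
- *the point $0$, with multiplicity $r$;*
- *the $q-r$ points $2(1-\varphi)$, where $\varphi$ runs through the eigenvalues of $\Phi$.*

*The last $q-r$ points lie in $(0,2/(1+\omega)]$. For every $\alpha>0$ the eigenvalues of $M^{-1}A$ have real parts in $(0,2)$, so $0$ is approached from the right and $2$ from the left.*

*Proof.* By (1.2), $C_o$ is positive definite, so $\Phi$ is well defined. Choose $V_1\in\mathbb C^{q\times r}$ such that $V=(V_1,V_o)$ is nonsingular. Then $F=EV_1$ has full column rank. Define the nonsingular matrices

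$$
X=\begin{pmatrix}I&O\\O&V^*\end{pmatrix},\qquad Y_\alpha=\begin{pmatrix}I&O&O\\O&\alpha V_1&V_o\end{pmatrix}.
$$

Since $E\,(\alpha V_1,V_o)=(\alpha F,O)$, the factor $1/\alpha$ in (2.1) cancels in $MY_\alpha$. Writing $\ast$ for blocks whose values do not matter, we find as $\alpha\to0_+$ that

$$
2XMY_\alpha\to M_0=\begin{pmatrix}B&BF&O\\-F^*&O&\ast\\O&O&C_o+R_o\end{pmatrix},\qquad
XAY_\alpha\to A_0=\begin{pmatrix}B&O&O\\-F^*&O&\ast\\O&O&C_o\end{pmatrix}.
$$

The matrix $M_0$ is nonsingular, because $C_o+R_o$ is positive definite and the Schur complement of $B$ in the leading two-by-two block is $F^*F$. The first block column of $A_0$ equals that of $M_0$, and the second is zero. Therefore

$$
Y_\alpha^{-1}(M^{-1}A)Y_\alpha\to2M_0^{-1}A_0=2\begin{pmatrix}I_p&O&\ast\\O&O_r&\ast\\O&O&I-\Phi\end{pmatrix},
$$

and the stated limits follow from the continuity of eigenvalues.

Each eigenvalue of $I-\Phi=(C_o+R_o)^{-1}C_o$ equals $v^*C_ov/v^*(C_o+R_o)v$ for an eigenvector $v$. It lies in $(0,1/(1+\omega)]$, since $v^*R_ov\ge\omega\,v^*C_ov$ and $v^*C_ov>0$. Finally, $M^{-1}A=I-M^{-1}N$, so Theorem 3.1 places its eigenvalues in the open disc with centre 1 and radius 1. $\square$

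**Remark 3.3.** The matrix $\Phi$ above is the one that arises in the proof of Theorem 3.2 in Bai (2018). The statement printed there has instead

$$
\big(V_o^*[Q+(\omega+1)C]^{-1}V_o\big)^{-1}V_o^*(Q+\omega C)^{-1}V_o .
$$

The two inner inverses need not exist, and even when they do, this formula is incorrect. For example, take $p=q=1$, $B=C=\omega=1$ and $E=Q=0$. The eigenvalues of $M^{-1}A$ are $2/(1+\alpha)$ and $2/(2+\alpha)$, with limits $2$ and $1$. This agrees with our value $\Phi=\frac12$, whereas the printed formula gives $\varphi=2$ and hence the limit $-2$.

## 4. Concluding remarks

Under (1.2), with $\alpha>0$ and $P$ Hermitian positive definite, the convergence of the RHSS iteration and the unique solvability of (1.1) have the same proof. For each $t\ne-1$ in the closed unit disc, $M-tN$ is row equivalent to the saddle-point matrix in (3.2), whose diagonal blocks have positive definite and positive semidefinite Hermitian parts, respectively. At $t=-1$ it is block triangular with nonsingular diagonal blocks. For fixed $Q$ and $\omega$ as in Theorem 3.2, the limiting spectrum of the preconditioned matrix can be read off once the columns belonging to a complement of $\operatorname{null}(E)$ are scaled by $\alpha$.

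## References

Bai, Z.-Z. (2018) Regularized HSS iteration methods for stabilized saddle-point problems. *IMA J. Numer. Anal.*, doi:10.1093/imanum/dry046.

Bai, Z.-Z. & Benzi, M. (2017) Regularized HSS iteration methods for saddle-point linear systems. *BIT Numer. Math.*, **57**, 287–311.

Bai, Z.-Z., Golub, G. H. & Ng, M. K. (2003) Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems. *SIAM J. Matrix Anal. Appl.*, **24**, 603–626.

Benzi, M. & Golub, G. H. (2004) A preconditioner for generalized saddle point problems. *SIAM J. Matrix Anal. Appl.*, **26**, 20–41.

Kellogg, R. B. (1963) Another alternating-direction-implicit method. *J. Soc. Indust. Appl. Math.*, **11**, 976–979.

Masoudi, M. & Salkuyeh, D. K. (2025) Positive semidefinite and positive semidefinite splitting iteration methods for solving nonsingular positive semidefinite systems. arXiv:2503.02361.

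Salkuyeh, D. K., Masoudi, M. & Hezari, D. (2015) A preconditioner based on the shift-splitting method for generalized saddle point problems. arXiv:1506.04661.

Simoncini, V. & Benzi, M. (2004) Spectral properties of the Hermitian and skew-Hermitian splitting preconditioner for saddle point problems. *SIAM J. Matrix Anal. Appl.*, **26**, 377–389.
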